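\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}

\title{\Large Online submodular welfare maximization:\\
Departures alone make Greedy optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that no online algorithm beats the factor $1/2$ of Greedy for welfare
maximization with coverage valuations, even if it has unlimited computational power and
is given all the items, their order and all the valuations in advance. Only the times
at which the agents leave are unknown, and they come from a known, correlated
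distribution. Kapralov, Post and Vondr\'ak obtained this bound for polynomial-time
algorithms, assuming $NP\neq RP$. If instead the agents leave independently, with known
distributions, and every item has $b$ copies, we prove that the optimal ratio for
monotone submodular valuations tends to $1-1/e$ as $b\to\infty$, while for
polynomial-time algorithms it stays at $1/2$ unless $NP=RP$. For budget-additive
valuations, we lower the upper bound on the competitive ratio relative to the natural
LP from $0.612$ to $0.601$.
\end{abstract}

\section{Introduction}

In online welfare maximization, a sequence of items is distributed among agents with
valuations $w_a$. The recipient of each item is fixed before the next one appears, and
the objective is $\sum_a w_a(S_a)$, where $S_a$ is the set that agent $a$ ends up with.
For monotone submodular valuations, Greedy, which always picks an agent of largest
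marginal value, collects half of the optimum \cite{FNW78,LLN06}. The better factor
$1-1/e$ is attainable offline in polynomial time \cite{V08}. It is also attainable
online for bipartite matching \cite{KVV90} and for matroid rank valuations
\cite{HJPSZ24}.

Kapralov, Post and Vondr\'ak \cite{KPV13} showed that polynomial-time online algorithms
cannot improve on $1/2$ for coverage valuations, unless $NP=RP$. Their hard instances
conceal very little. The items, their order and the sets they cover could all be
announced at the start, and the algorithm would lack only the time at which each agent
drops out. We call this the {\em departure model}. Departures are what limit online
matching to $1-1/e$, and in \cite{KPV13} the rest of the loss comes from the
NP-hardness of Max $k$-cover \cite{Feige98}. We ask whether an algorithm that can solve
NP-hard problems does better in this model.

Information-theoretic bounds for coverage are known when the future items are hidden.
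In particular, Udwani and Wajc \cite{UW26} removed the complexity assumption from the
$1-1/e$ bound of \cite{KPV13} for i.i.d.~items. In their instance, a few groups of
items fit together perfectly, and an algorithm cannot foresee which groups will arrive
in full. (We know this work through the accounts in \cite{ABHKM26,EH26}. We claim no
priority for an unconditional bound of $1/2$ in the model with hidden items.) In the
departure model, every item is certain to arrive, and the algorithm can list all the
perfect groups before it starts.

\paragraph{Our results.}
\begin{itemize}
\item In the departure model with coverage valuations, no algorithm is
$(1/2+\delta)$-competitive for any constant $\delta>0$. This holds for randomized
algorithms of unlimited running time that know the joint distribution of the
departures, and for any number of copies of each item (Section~\ref{sec:coverage}).

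\item For budget-additive valuations, no online algorithm is guaranteed a
$0.601$-fraction of the natural LP (Section~\ref{sec:budget}). The best previous bound
that we know of is $0.612$ \cite{KPV13}. Relative to the integral optimum, Panigrahi
and Zhang \cite{PZ26} recently proved a bound of the order of $10^{-4}$ below $1-1/e$.
Our result concerns only the LP.

\item Suppose that departures are independent, with known distributions, and each item
has $b$ copies. Then there is a $(1-1/e)(1-1/\sqrt b)$-competitive algorithm, of
unrestricted running time, for monotone submodular valuations. For every $b$, the
constructions of \cite{KVV90,KPV13} adapt to rule out anything better than $1-1/e$, and
anything better than $1/2$ in polynomial time unless $NP=RP$
(Section~\ref{sec:independent}).
\end{itemize}
For coverage as well as monotone submodular valuations, the optimal ratios in the
departure model as $b\to\infty$ are therefore as follows.
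\begin{center}
\begin{tabular}{l|cc}
 & polynomial time (if $NP\ne RP$) & unlimited time\\ \hline
independent departures & $1/2$ & $1-1/e$\\
correlated departures & $1/2$ & $1/2$
\end{tabular}
\end{center}
The first column is essentially due to \cite{KPV13}, and the second is our
contribution. The complexity assumption of \cite{KPV13} can thus be removed without
hiding anything more from the algorithm. For independent departures and large supply,
however, the restriction to polynomial time is necessary.

\paragraph{Our techniques.}
We replace NP-hardness by random prices. Suppose that $\kappa$ items partition an
agent's universe, and that each has an independent price with $\Pr[P\geq x]=1/x$ for
$x\ge1$, revealed on arrival. The cheapest $\phi$-fraction of them costs about
$\kappa\int_0^\phi \frac{dx}{1-x}=\kappa\ln\frac1{1-\phi}$. This is also the cost of
covering a $\phi$-fraction of the universe by {\em unrelated} sets of the same size at
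price $1$ each. So knowing a perfect partition is of no use to an online buyer, whose
value grows with her spending as in the NO case of Feige's reduction. In hindsight, on
the other hand, she can choose among many partitions one whose items were all cheap, as
in the YES case.

The main step is to generate such prices from departures. An item is expensive when
heavier agents who want it are still present. These agents must not dilute the bound,
so they have to face an equally hard instance, with prices set by yet heavier agents.
We stack many levels in this way. The tail $1/x$ is exactly the one for which all
levels contribute equally to the optimum, and this makes the last level negligible.

Several ingredients are borrowed. The staged departures come from \cite{KVV90,KPV13},
and the independent partitions of a universe from \cite{Feige98,UW26}. Forcing an
algorithm to commit to a group before its quality is known goes back at least to
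\cite{BIK07}. Geometrically growing weights with geometrically falling probabilities,
and bounding welfare by prices plus surpluses, are standard devices.

\section{Coverage valuations with unknown departures}
\label{sec:coverage}

\paragraph{The departure model.}
An instance consists of items $1,\ldots,m$, which arrive in this order, agents with
valuations $w_a:2^{[m]}\to\mathbb{R}_+$, and a joint distribution of departure times
$\tau_a\in\{0,\ldots,m\}$. The algorithm is given the whole instance. Agent $a$ is
{\em present} for item $j$ if $\tau_a\geq j$. When item $j$ arrives, the algorithm sees
who is present and may give the item to one of them. With {\em supply} $b$, it may give
a copy to each of up to $b$ present agents. We regard an algorithm as defined on all
histories, including those of probability zero.

We write $\ALG$ for the welfare of the algorithm and $\OPT$ for the best welfare
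achievable when the departure times are known. An algorithm is $c$-competitive if
$\E[\ALG]\geq c\,\E[\OPT]$ on every instance. This is a special case of the usual
online problem, with valuations $S\mapsto w_a(S\cap[\tau_a])$, so Greedy is
$1/2$-competitive for monotone submodular valuations.

\paragraph{Valuations.}
All valuations satisfy $w(\emptyset)=0$. A valuation is {\em monotone submodular} if
the marginal values $w(S\cup\{j\})-w(S)$ are nonnegative and nonincreasing in $S$. In a
{\em coverage valuation}, each item covers a subset of a finite universe, and $w(S)$ is
the total weight of the elements covered by $S$. Our weights are rational, so they can
be removed by scaling all valuations by a common factor and duplicating elements.

\begin{theorem}
\label{thm:main}
For every $\delta>0$ and every integer $b\geq1$, there is an instance of the departure
model with coverage valuations, correlated departures and supply $b$, on which
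$\E[\OPT]>0$ and every randomized online algorithm satisfies
$\E[\ALG]\leq(1/2+\delta)\,\E[\OPT]$.
\end{theorem}

By averaging, each algorithm has ratio at most $1/2+\delta$ on some fixed vector of
departure times, so the bound holds against an oblivious adversary. The size of the
instance depends only on $\delta$ and $b$. It is very large, and we do not optimize it.

\paragraph{Our approach.}
Section~\ref{sec:warmup} explains how prices bound an online algorithm.
Section~\ref{sec:base} builds an instance that is hard when the items carry random
prices. Section~\ref{sec:product} combines copies of this instance so that they supply
each other's prices.

\subsection{Warm-up: fixed prices}
\label{sec:warmup}

For prices $p_j\geq0$, let $p(S)=\sum_{j\in S}p_j$. Every allocation with supply $b$
satisfies
\begin{equation}
\label{eq:duality}
\sum_a w_a(S_a)\leq b\sum_j p_j+\sum_a\big(w_a(S_a)-p(S_a)\big).
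\end{equation}

\begin{lemma}
\label{lem:fixed}
If the departure times are independent, then for any fixed prices $p_j\ge0$ and any
online algorithm,
$$\E[\ALG]\leq b\sum_j p_j+\sum_a\max_{T\subseteq[m]}
\E\big[w_a(T\cap[\tau_a])-p(T\cap[\tau_a])\big].$$
\end{lemma}

\begin{proof}
Let $T_a$ be the set that $a$ would receive if $\tau_a$ were replaced by $m$, with the
other departure times and the algorithm's random choices unchanged. This run agrees
with the real one through item $\tau_a$, so $S_a=T_a\cap[\tau_a]$. Since $T_a$ is
independent of $\tau_a$, the lemma follows from \eqref{eq:duality}.
\end{proof}

We call the maximum in the lemma the {\em surplus} of agent $a$.

A {\em $t$-stage instance} is one whose items are split into consecutive stages,
numbered $t,t-1,\ldots,1$ in order of arrival, and in which each agent independently
leaves at the end of a uniformly random stage $R\in[t]$. She is present in stage $r$
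when $R\leq r$, which has probability $r/t$.

\begin{lemma}
\label{lem:quarter}
Let $R$ be uniform on $[t]$ and independent of the nonnegative random vector
$(X_1,\ldots,X_t)$. Then
$$\E\Big[1-\exp\Big(-\sum_{r\geq R}X_r\Big)\Big]\leq
\frac14+\sum_{r=1}^t\frac{r^2}{2t^2}\,\E[X_r].$$
\end{lemma}

\begin{proof}
For $y>0$, the tangent to $1-e^{-x}$ at $x=-\ln y$ gives
$1-e^{-x}\leq\varphi(y)+yx$, where $\varphi(y)=1-y+y\ln y$. Apply this with
$y=(R-\frac12)/t$. As $\varphi$ is convex, $\E[\varphi(y)]\leq\int_0^1\varphi=\frac14$.
The coefficient of $\E[X_r]$ is $\frac1t\sum_{i=1}^r(i-\frac12)/t=r^2/(2t^2)$.
\end{proof}

\subsection{A hard instance with random prices}
\label{sec:base}

\begin{definition}
Let $\eps\in(0,1)$, $q=1-\eps$, and let $C\geq1$ be an integer. Toss $C$ independent
coins, each showing heads with probability $q$, and let $H\in\{0,\ldots,C\}$ be the
length of the initial run of heads. We call $P=q^{-H}$ an {\em $(\eps,C)$-price}.
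\end{definition}

We have $P\geq1$ and $\Pr[P\geq q^{-i}]=q^i$ for $0\leq i\leq C$. Consequently,
\begin{equation}
\label{eq:price}
\E[P]=\eps C+1,\qquad\text{and}\qquad
\Pr[P\geq x]\geq q/x\quad\text{for }1\leq x\leq q^{-C}.
\end{equation}

Suppose that the items of an instance have independent $(\eps,C)$-prices
$P_1,P_2,\ldots$. A {\em buying strategy} for agent $a$ selects a set $T$ of items,
deciding whether $j\in T$ from $P_1,\ldots,P_j$ and private randomness. The prices and
this randomness are independent of $\tau_a$. The agent keeps, and pays for, only
$T\cap[\tau_a]$. The {\em surplus} of the strategy is
$\E[w_a(T\cap[\tau_a])-P(T\cap[\tau_a])]$. In this definition there is no competition
between agents.

\begin{lemma}
\label{lem:base}
For every $\delta>0$ there are a rational $\eps\in(0,1)$, an integer $C_0\geq1$,
numbers $A,B>0$, and a $t$-stage instance $\cB$ with $M$ items, coverage valuations and
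supply $1$, such that:
\begin{enumerate}
\item[(a)] If each item is retained independently with probability $\eps$, the expected
offline optimum on the retained items is at least $B$.
\item[(b)] Under independent $(\eps,C)$-prices with any $C\geq C_0$, the surpluses of
the agents add up to at most $A$, whatever buying strategies they use.
\item[(c)] $A+\eps M\leq(\frac12+\frac\delta2)B$.
\end{enumerate}
\end{lemma}

\paragraph{The instance $\cB$.}
Let $t\geq4$ be an integer, and set $\eps=1/t$, $q=1-\eps$ and $\theta=1-2\eps$. Choose
$C_0$ with $q^{-C_0}\geq1/\eps$. Choose an integer $k\geq2/\eps$ so large that
\begin{equation}
\label{eq:k}
\frac{\kappa^2}{\eps}\,e^{-\eps^2\kappa/2}\leq\eps\qquad\text{for all }\kappa\geq k.
\end{equation}
Finally, let $D$ be a sufficiently large multiple of $2t^2$, and put
$$n=\theta\eps D,\qquad V=\frac{2kt\theta}{1+\eps}.$$
\begin{itemize}
\item Stage $r$ consists of $kr$ {\em slots} of $D$ consecutive items each. Thus
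$M=Dkt(t+1)/2$.
\item There are $tn$ agents. Each has her own partition of every stage $r$ into $D$
{\em bundles}, where a bundle contains one item from each of the $kr$ slots. The
partitions are fixed in Claim~\ref{cl:base-opt}.
\item The universe of agent $a$ consists of all ways to pick one item from each of her
$tD$ bundles, with total weight $V$ spread uniformly. An item covers the elements in
which it is picked. Hence, with $g$ ranging over her bundles,
\begin{equation}
\label{eq:valuation}
w_a(S)=V\Big(1-\prod_g\Big(1-\frac{|S\cap g|}{|g|}\Big)\Big).
\end{equation}
\end{itemize}
In particular, any one complete bundle gives the full value $V$.

\begin{claim}
\label{cl:base-opt}
If $D$ is large enough, the partitions can be chosen so that (a) holds with
$B=(1-\eps)tnV$.
\end{claim}

\begin{proof}
For each agent and slot, match the $D$ items of the slot to her $D$ bundles of that
stage by an independent, uniformly random bijection. Below, $o(1)$ refers to
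$D\to\infty$ with $t$ and $k$ fixed. With probability $1-o(1)$, every slot has at least
$(\eps-\eps^2)D=n+\eps^2D$ retained items. Fix such a retained set, and fix the
departure times.

For each $r$, consider one by one the agents who leave at the end of stage $r$,
stopping after $n$ of them. Call an item available if it is retained and not yet used.
Give the current agent one of her stage-$r$ bundles that consists of available items,
if she has one. At her turn, each slot of the stage has at least $\eps^2D$ available
items, and her bijections are independent of which items these are. Expose her first
$\eps^2D/2$ bundles of the stage in order. Conditioned on the earlier ones, each is
entirely available with probability at least $(\eps^2/2)^{kt}$. She therefore fails
with probability at most $(1-(\eps^2/2)^{kt})^{\eps^2D/2}=o(1)$.

The number of agents who leave at the end of a given stage has mean $n$ and variance at
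most $n$. So we consider at least $n-\sqrt n$ of them in expectation, and the expected
welfare is at least $(1-o(1))tnV$. Some choice of the bijections is at least as good as
the average.
\end{proof}

The next two claims hold for every choice of the partitions. The first says that a
buyer gains almost nothing by staying inside one bundle, even though she can choose
adaptively among many bundles.

\begin{claim}
\label{cl:bundle}
Let $C\geq C_0$. Fix an agent, a buying strategy $T$, and one of her bundles $g$, of
size $\kappa$. Let $N=|T\cap g|$, $Y_g=P(T\cap g)$ and $X_g=-\ln(1-\theta N/\kappa)$.
Then $\kappa\,\E[X_g]\leq(1+\eps)\,\E[Y_g]$.
\end{claim}

\begin{proof}
For $i\in[\kappa]$, let $\lambda_i=\theta/(1-\theta i/\kappa)$. Then
$\lambda_i\leq1/\eps\leq q^{-C}$, and
$$\kappa X_g=\int_0^N\frac{\theta\,dx}{1-\theta x/\kappa}
\leq\sum_{i=1}^N\lambda_i\leq\frac\kappa\eps.$$
If $N=0$, then $X_g=Y_g=0$. Otherwise, condition on the history up to and including the
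first selection from $g$. The later items of $g$, of which there are fewer than
$\kappa$, still have independent $(\eps,C)$-prices. Call $g$ {\em lucky} if, for some
$i$ with $\lambda_i>1$, at least $i-1$ of these later prices are below $\lambda_i$.

Suppose that $g$ is not lucky. Then for every $i$, at most $i-1$ items of $T\cap g$
cost less than $\lambda_i$. (For $\lambda_i\leq1$ there are none.) So the $i$-th
cheapest item of $T\cap g$ costs at least $\lambda_i$, and $\kappa X_g\leq Y_g$.

Now fix $i$ with $\lambda_i>1$. By \eqref{eq:price}, the expected number of later
prices below $\lambda_i$ is at most
$$\kappa\Big(1-\frac q{\lambda_i}\Big)=qi-\kappa\Big(\frac q\theta-1\Big)
\leq i-\eps\kappa.$$
To reach $i-1$, this number must exceed its mean by at least
$\eps\kappa-1\geq\eps\kappa/2$. By Hoeffding's inequality and a union bound over $i$,
the conditional probability that $g$ is lucky is at most $\kappa e^{-\eps^2\kappa/2}$.
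Hence
$$\kappa\,\E[X_g]\leq\E[Y_g]+\frac{\kappa^2}{\eps}e^{-\eps^2\kappa/2}\Pr[N\geq1].$$
All prices are at least $1$, so $\Pr[N\geq1]\leq\E[Y_g]$. The claim follows from
\eqref{eq:k}.
\end{proof}

\begin{claim}
\label{cl:surplus}
For $C\geq C_0$, every buying strategy has surplus at most $V/(4\theta)$.
\end{claim}

\begin{proof}
Let $X_r$ and $Y_r$ be the sums of $X_g$ and $Y_g$ over the agent's bundles in stage
$r$, and let $R$ be her last stage. Her expected payment is $\sum_r\frac rt\E[Y_r]$,
and Claim~\ref{cl:bundle} gives $\E[X_r]\leq\frac{1+\eps}{kr}\E[Y_r]$.

For numbers $c_g\in[0,1]$, the function $F(x)=1-\prod_g(1-xc_g)$ is concave on $[0,1]$
and has $F(0)=0$. Thus $F(1)\leq F(\theta)/\theta$. Applied to \eqref{eq:valuation},
this bounds her value by $\frac V\theta(1-\exp(-\sum_{r\geq R}X_r))$. By
Lemma~\ref{lem:quarter}, her expected value is at most
$$\frac V{4\theta}+\frac V\theta\sum_r\frac{r^2}{2t^2}\cdot\frac{1+\eps}{kr}\,\E[Y_r]
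=\frac V{4\theta}+\sum_r\frac rt\,\E[Y_r],$$
where the equality uses the definition of $V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Claims~\ref{cl:base-opt} and~\ref{cl:surplus} give (a) and (b), with $B=(1-\eps)tnV$
and $A=tnV/(4\theta)$. Substituting the parameters,
$$\frac AB=\frac1{4(1-\eps)\theta},\qquad
\frac{\eps M}B=\frac{(1+\eps)^2}{4(1-\eps)\theta^2}.$$
Both tend to $1/4$ as $t\to\infty$, so (c) holds for large $t$.
\end{proof}

\subsection{Generating the prices by departures}
\label{sec:product}

Take $\cB,\eps,C_0,A,B,M$ from Lemma~\ref{lem:base}, let $q=1-\eps$, and let $L$ be a
large integer.

\paragraph{The instance $\cB^L$.}
\begin{itemize}
\item The items are the strings in $[M]^L$, in lexicographic order, each with supply
$b$.
\item A {\em line} of {\em level} $\ell\in\{0,\ldots,L-1\}$ is a pair of strings
$(u,v)\in[M]^\ell\times[M]^{L-\ell-1}$. Its items are the concatenations $ujv$ for
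$j\in[M]$, which arrive in order of $j$. There are $LM^{L-1}$ lines, and each item lies
on one line of each level.
\item Each line $(u,v)$ of level $\ell$ has $b$ copies of the set of agents of $\cB$.
They treat $ujv$ as item $j$ of $\cB$, with all values multiplied by $q^{-\ell}$. Items
off the line cover nothing for them.
\item Every nonempty string of length at most $L$ has an independent coin, showing
heads with probability $q$. A string is {\em open} if the coins of all its nonempty
prefixes, itself included, show heads. The empty string is open.
\item Each agent $a$ of line $(u,v)$ independently draws a time $\sigma_a\in[M]$ from
her departure distribution in $\cB$. If $u$ is open, she leaves just after item
$u\sigma_av$. Otherwise she leaves just before the first item with prefix $u$, and so
gets no value.
\end{itemize}
The items and valuations are deterministic, and the randomness affects only the
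departure times. The instance has no prices; they appear only in the analysis.

\begin{claim}
\label{cl:opt}
$\E[\OPT]\geq bLM^{L-1}B$.
\end{claim}

\begin{proof}
Reserve item $ujv$ for line $(u,v)$ if $u$ is open and the coin of $uj$ shows tails. An
item is reserved for at most one line, determined by the first tails among its
prefixes. For a line of level $\ell$, the string $u$ is open with probability $q^\ell$.
Given this, the items of the line are reserved for it independently with probability
$\eps$, and independently of the times $\sigma_a$. Each of its $b$ sets of agents can
use its own copy of the reserved items. By Lemma~\ref{lem:base}(a), the line
contributes at least $q^\ell\cdot bq^{-\ell}B=bB$ in expectation.
\end{proof}

\begin{claim}
\label{cl:alg}
Every online algorithm satisfies
$\E[\ALG]\leq bLM^{L-1}A+bM^L\big(\eps(L+C_0)+1\big)$.
\end{claim}

\begin{proof}
Give each item $x$ a further $C_0$ independent coins of the same bias, which have no
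effect on the instance. List the coins of the $L$ nonempty prefixes of $x$ by
increasing length, followed by these extra coins. Let $H(x)$ be the length of the
initial run of heads, and set $p_x=q^{-H(x)}$. This is an $(\eps,L+C_0)$-price. We
apply \eqref{eq:duality} to each outcome. By \eqref{eq:price}, its first term has
expectation $bM^L(\eps(L+C_0)+1)$.

Consider the term $w_a(S_a)-p(S_a)$ of an agent $a$ on a line $(u,v)$ of level $\ell$.
Removing the items off her line from $S_a$ can only increase this term, and after that
it is zero unless $u$ is open. So condition on $u$ being open. Let $K_j$ be the list of
coins of item $ujv$ with the first $\ell$ removed. The lists $K_1,\ldots,K_M$ are
disjoint and unaffected by the conditioning. We have $p_{ujv}=q^{-\ell}P_j$, where
$P_j$ is determined by $K_j$, and $P_1,\ldots,P_M$ are independent
$(\eps,L-\ell+C_0)$-prices.

The key point is that {\em what the algorithm has seen when it allocates $ujv$ does not
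depend on $K_{j'}$ for any $j'>j$.} Indeed, a coin in $K_{j'}$ can affect only the
agents of lines $(u',v')$ for which $u'$ begins with $uj'$. Whatever the coins show,
these agents are present for all items that precede the first item with prefix $uj'$,
and $ujv$ is such an item.

Let $T$ be the set of indices $j$ for which $a$ would receive $ujv$ if $\sigma_a$ were
replaced by $M$. As in Lemma~\ref{lem:fixed}, the indices she actually receives are
$T\cap[\sigma_a]$. Moreover, $T$ can be generated by a buying strategy for the prices
$P_1,\ldots,P_M$. The strategy privately samples the algorithm's randomness, the times
$\sigma_{a'}$ for $a'\neq a$, and the coins outside $K_1,\ldots,K_M$, conditioned on
$u$ being open. On seeing $P_j$, it samples $K_j$ conditioned on $P_j$ and continues
simulating the algorithm through item $ujv$. By the key point, it has everything it
needs to do so.

The unconditional expectation of the term of $a$ is therefore at most
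$q^\ell\cdot q^{-\ell}$ times the surplus of a buying strategy for the corresponding
agent of $\cB$. By Lemma~\ref{lem:base}(b), each line contributes at most $bA$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Claims~\ref{cl:opt} and~\ref{cl:alg},
$$\frac{\E[\ALG]}{\E[\OPT]}\leq\frac{A+\eps M}B+\frac{M(\eps C_0+1)}{LB}.$$
The first term is at most $1/2+\delta/2$ by Lemma~\ref{lem:base}(c). The second is at
most $\delta/2$ for large $L$, because $\cB$ does not depend on $L$.
\end{proof}

\section{Budget-additive valuations and the natural LP}
\label{sec:budget}

In this section the supply is $1$, and agent $a$ has valuation
$\min\{B_a,\sum_{j\in S}\beta_{aj}\}$, with budget $B_a$ and bids
$0\le\beta_{aj}\leq B_a$. The bids on an item are revealed when it arrives, and an
agent who has left bids $0$. The natural relaxation is
\begin{equation}
\label{eq:lp}
\max\Big\{\sum_{a,j}\beta_{aj}x_{aj}\ :\ \sum_j\beta_{aj}x_{aj}\leq B_a\ \ \forall a,
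\quad\sum_ax_{aj}\leq1\ \ \forall j,\quad x\geq0\Big\}.
\end{equation}

\begin{theorem}
\label{thm:budget}
For every randomized online algorithm there is a budget-additive input on which its
expected welfare is less than $0.601$ times the value of \eqref{eq:lp}.
\end{theorem}

In \cite{KPV13}, every nonzero bid is $2/3$ of the budget. We let the bids grow from
$2/3$ to $1$, so that late items are too large for what remains of the budgets. (The
instance of \cite{PZ26} also has smaller bids first and full-budget bids last.) Define
a bid function $\beta$ and an auxiliary function $\pi$ on $[0,1]$ by the first two
rows of the following table. The other two rows are computed from them.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|cccc}
$z$ & $[0,\frac15]$ & $[\frac15,\frac25]$ & $[\frac25,\frac35]$ & $[\frac35,1]$\\ \hline
$\beta(z)$ & $1$ & $1$ & $\frac{z+1/5}{3(z-1/5)}$ & $\frac23$\\
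$\pi(z)$ & $0$ & $\frac13(z-\frac15)$ & $\frac13(z-\frac15)$ & $\frac23(z-\frac25)$\\ \hline
$\beta(z)(z-\frac15)-\pi(z)$ & $z-\frac15$ & $\frac23(z-\frac15)$ & $\frac2{15}$ & $\frac2{15}$\\
$\frac{\pi(z)}{z\beta(z)}$ & $0$ & $\frac13-\frac1{15z}$ &
$1+\frac1{5z}-\frac4{5z+1}$ & $1-\frac2{5z}$
\end{tabular}
\end{center}
For all $z$ we have $\frac23\leq\beta(z)\leq1$ and
$\pi(z)\geq\frac13\max\{0,z-\frac15\}$, and the third row is at most $\frac2{15}$.

We use a $t$-stage instance with $t^2$ agents of budget $1$. In stage $r$, writing
$z=r/t$, there are $\lfloor t/\beta(z)\rfloor$ items, and every present agent bids
$\beta(z)$ on each. For the analysis we price these items at $\pi(z)/z$.

\begin{claim}
\label{cl:third}
At these prices, each agent has surplus at most $1/3$.
\end{claim}

\begin{proof}
Any two items exhaust the budget, so it suffices to consider sets $T$ of one or two
items. Let the first item have parameter $z$. The agent is present for it with
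probability $z$, so it contributes $\beta(z)z-\pi(z)$. A second item, with parameter
$z'$, contributes $(1-\beta(z))z'-\pi(z')$. This is at most $(1-\beta(z))/5$, because
$0\leq1-\beta(z)\leq\frac13$. With or without a second item, the total is at most
$\beta(z)(z-\frac15)-\pi(z)+\frac15\leq\frac2{15}+\frac15=\frac13$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
By Lemma~\ref{lem:fixed} and Claim~\ref{cl:third}, as $t\to\infty$,
$$\frac{\E[\ALG]}{t^2}\leq\frac13+\int_0^1\frac{\pi(z)}{z\beta(z)}\,dz+o(1).$$
From the last row of the table, the integral equals
$$\frac{1-\ln2}{15}+\Big(\frac15+\frac15\ln\frac32-\frac45\ln\frac43\Big)
+\Big(\frac25-\frac25\ln\frac53\Big)<0.02046+0.05095+0.19568.$$
Thus $\E[\ALG]\leq(0.6005+o(1))t^2$.

A present agent's bids on the items of one stage add up to at least $t-1$. If $N_r$
agents leave at the end of stage $r$, the LP can share this stage equally among them
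and collect at least $\min\{N_r,t-1\}$. Since $N_r$ has mean $t$ and variance at most
$t$, the expected value of \eqref{eq:lp} is at least $t(t-1-\sqrt t)=(1-o(1))t^2$. For
large $t$, some outcome of the departures is the required input.
\end{proof}

\section{Independent departures}
\label{sec:independent}

\subsection{Our results}

In $\cB^L$, a single coin can remove many agents at once. Here we show that for large
supply, some correlation between departures is needed for Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:algorithm}
In the departure model with monotone submodular valuations, independent departure times
and supply $b$, there is a $(1-1/e)(1-1/\sqrt b)$-competitive online algorithm (of
unrestricted running time).
\end{theorem}

\begin{theorem}
\label{thm:tight}
Fix $b\geq1$ and $\delta>0$. In the departure model with coverage valuations,
independent departure times and supply $b$:
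\begin{enumerate}
\item[(i)] no online algorithm is $(1-1/e+\delta)$-competitive;
\item[(ii)] no polynomial-time online algorithm is $(1/2+\delta)$-competitive, unless
$NP=RP$.
\end{enumerate}
\end{theorem}

The ratio in Theorem~\ref{thm:algorithm} exceeds $1/2$ for $b\geq25$. We do not
determine the optimal ratio with unlimited time for any fixed $b$. For $b=1$, we do not
know whether it exceeds $1/2$.

\subsection{The algorithm}

Each agent will decide at the start which items to ask for. To do so, she guesses a
sequence of possible departure times, evenly spaced on the scale of her cumulative
hazard, and asks for a random part of an optimal set for each guess.

\begin{lemma}
\label{lem:plan}
Let $w$ be monotone submodular, and let $(\tau,O)$ be a random pair with
$O\subseteq[\tau]$. There is a random set $T$, independent of $\tau$, such that
$$\Pr[j\in T\cap[\tau]]\leq\Pr[j\in O]\ \text{ for all }j,\qquad
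\E[w(T\cap[\tau])]\geq(1-1/e)\,\E[w(O)].$$
\end{lemma}

\begin{proof}
Ignore the items with $\Pr[\tau\geq j]=0$, and let $h_j=-\ln\Pr[\tau\geq j]$ for the
others. Put $J(s)=|\{j:h_j\leq s\}|$. If $\xi$ is exponential with mean $1$, then
$J(\xi)$ has the distribution of $\tau$, so we may take $\tau=J(\xi)$. For $s\geq0$,
let $\mu_s$ be the distribution of $O$ given $\tau=J(s)$. Then $O$ has distribution
$\int_0^\infty e^{-s}\mu_s\,ds$, and a set drawn from $\mu_s$ contains only items with
$h_j\leq s$.

Independently of $\xi$, draw $U$ uniformly from $[0,1)$. For $i=0,1,\ldots$, let
$s_i=U+i$ and draw $O_i$ from $\mu_{s_i}$. {\em Keep} each pair $(i,j)$ with $j\in O_i$
independently with probability $e^{h_j-s_i}$. Let $T$ be the set of items that occur in
a kept pair. By a union bound,
$$\Pr[j\in T\cap[\tau]]\leq e^{-h_j}\int_0^\infty e^{h_j-s}
\Pr_{S\sim\mu_s}[j\in S]\,ds=\Pr[j\in O].$$

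To bound the value, fix $U$, the sets $O_i$ and an integer $I$, and consider only the
pairs with $i\leq I$. We compare two rules by which a pair $(i,j)$ may deliver item
$j$. Under the {\em late} rule, it does so if $\xi\geq s_i$. Under the {\em early}
rule, it does so if it is kept and $\xi\geq h_j$. If all pairs are early, the delivered
set is contained in $T\cap[\tau]$. If all are late, the delivered set contains $O_i$
whenever $s_i\leq\xi<s_i+1$, so its expected value is at least
$(1-1/e)\sum_{i\leq I}e^{-s_i}w(O_i)$.

We claim that switching one pair $(i,j)$ from late to early cannot decrease the
expected value. Fix which of the other pairs are kept. Let $\Delta(x)$ be the marginal
value of $j$ with respect to the set that the other pairs deliver when $\xi=x$. That
set grows with $x$, so $\Delta$ is nonincreasing. By memorylessness, the expected
contribution of the pair is $e^{-s_i}\E[\Delta(s_i+\xi)]$ under the late rule. Under
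the early rule it is $e^{h_j-s_i}\cdot e^{-h_j}\E[\Delta(h_j+\xi)]$, which is at least
as large because $h_j\leq s_i$.

We switch all the pairs, let $I\to\infty$, and average over $U$ and the sets $O_i$.
This gives
\[
\E[w(T\cap[\tau])]\geq(1-1/e)\int_0^\infty e^{-s}\,\E_{S\sim\mu_s}[w(S)]\,ds
=(1-1/e)\,\E[w(O)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Fix an optimal allocation for each vector of departure times, and let $O_a$ be the
random set that it gives to $a$. At the start, the algorithm draws independently for
each agent the set $T_a$ given by Lemma~\ref{lem:plan} for $(\tau_a,O_a)$. Agent $a$
{\em requests} item $j$ if $j\in T_a\cap[\tau_a]$. If an item has at most $b$ requests,
all are granted. Otherwise a uniformly random set of $b$ requests is granted.

The rest is a standard contention resolution argument (cf.~\cite{FV10}). Condition on
$T_a$ and $\tau_a$, and let $Q=T_a\cap[\tau_a]$. For $j\in Q$, the number $W$ of other
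requests for $j$ is a sum of independent indicators, unaffected by the conditioning.
This is where we use the independence of the departures. The mean of $W$, and hence its
variance, is at most $\sum_{a'}\Pr[j\in O_{a'}]\leq b$. So
$\E[(W-b)^+]\leq\frac12\E|W-\E W|\leq\sqrt b/2$, and the request of $a$ is refused with
probability
$$\E\Big[\frac{(W+1-b)^+}{W+1}\Big]\leq\frac{1+\sqrt b/2}{b+1}\leq\frac1{\sqrt b}.$$
By submodularity,
$w_a(S_a)\geq\sum_{j\in S_a}\big(w_a(Q\cap[j])-w_a(Q\cap[j-1])\big)$. The conditional
expectation of $w_a(S_a)$ is thus at least $(1-1/\sqrt b)\,w_a(Q)$. Now apply
Lemma~\ref{lem:plan} and sum over the agents.
\end{proof}

\subsection{Upper bounds for independent departures}

The two parts of Theorem~\ref{thm:tight} are the constructions of \cite{KVV90} and
\cite{KPV13}, adapted to independent departures and supply $b$. For the second we use
the following consequence of Feige's reduction \cite{Feige98}, established in
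\cite[Section 2.1]{KPV13}. Values are normalized so that each agent's universe has
weight $1$.

\paragraph{Offline hardness.}
{\em For all fixed $c_0,\eta>0$, given $n$ agents with coverage valuations on $kn$
items, where $k$ may be assumed to exceed any fixed constant, it is NP-hard to tell
apart the following cases. YES: some allocation gives every agent value $1$. NO: for
all $\ell\leq c_0k$, no agent values any $\ell$ items at more than
$1-(1-1/k)^\ell+\eta$.}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
(i) Take a $t$-stage instance with $t$ items per stage and $bt^2$ agents, each with
valuation $\min\{|S|,1\}$. Serving agents in their last stage gives
$\E[\OPT]\geq t(bt-\sqrt{bt})$. Price the items of stage $r=zt$ at $(1-\frac1{ez})^+$.
Each agent then has surplus at most $\max_z\big(z-(z-1/e)^+\big)=1/e$. By
Lemma~\ref{lem:fixed}, as $t\to\infty$,
$$\frac{\E[\ALG]}{bt^2}\leq\frac1e+\int_{1/e}^1\Big(1-\frac1{ez}\Big)dz+o(1)
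=1-\frac1e+o(1).$$

(ii) We may assume $\delta\leq1/2$. Let $\eta=\delta/8$ and $c_0=\ln(1/\eta)$, and let
$k$ be large. In the NO case, any $\ell$ items are then worth at most
$1-e^{-\ell/k}+2\eta$. This holds for all $\ell$, since the bound exceeds $1$ when
$\ell>c_0k$. For a large constant $t$, form a $t$-stage instance with $bt^2$ clones of
each agent. Every stage contains $t$ duplicates of each of the $kn$ items, each with
supply $b$. A duplicate covers the same elements as the original.

In the YES case, a stage can fully satisfy $bt$ clones of every agent. Serving clones
in their last stage gives $\E[\OPT]\geq nt(bt-\sqrt{bt})\geq(1-1/\sqrt t)\,nbt^2$.

In the NO case, price the items of stage $r$ at $r/(2tk)$. If a set $T$ has $kX_r$
items in stage $r$, the expected payment for it is $\sum_r\frac{r^2}{2t^2}X_r$. By
Lemma~\ref{lem:quarter}, each clone has surplus at most $\frac14+2\eta$. The prices,
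multiplied by $b$, add up to $nbt(t+1)/4$. By Lemma~\ref{lem:fixed}, every online
algorithm has
$$\E[\ALG]\leq\Big(\frac12+\frac\delta4+\frac1{4t}\Big)nbt^2.$$
For large $t$, the expected welfare of a $(1/2+\delta)$-competitive algorithm differs
between the two cases by at least $\frac\delta2nbt^2$. The welfare always lies in
$[0,nbt^2]$, so a constant number of runs on sampled departures distinguishes the cases
with bounded error. If the algorithm runs in polynomial time, this gives
$NP\subseteq BPP$, which implies $NP=RP$ \cite{Ko82}.
\end{proof}

\begin{thebibliography}{ABHKM26}

\bibitem[ABHKM26]{ABHKM26}
H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, and D. Mittal.
\newblock Optimal submodular secretary and beyond.
\newblock arXiv:2611.17292, 2026.

\bibitem[BIK07]{BIK07}
M. Babaioff, N. Immorlica, and R. Kleinberg.
\newblock Matroids, secretary problems, and online mechanisms.
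\newblock {\em Proc. of ACM-SIAM SODA}, 434--443, 2007.

\bibitem[EH26]{EH26}
H. Esfandiari and M. Hajiaghayi.
\newblock Prophet secretary for matroids and XOS valuations: A separation at $1-1/e$
and a $0.6767$ guarantee for i.i.d. weights.
\newblock arXiv:2611.06891, 2026.

\bibitem[Fei98]{Feige98}
U. Feige.
\newblock A threshold of $\ln n$ for approximating set cover.
\newblock {\em Journal of the ACM}, 45(4):634--652, 1998.

\bibitem[FV10]{FV10}
U. Feige and J. Vondr\'ak.
\newblock The submodular welfare problem with demand queries.
\newblock {\em Theory of Computing}, 6:247--290, 2010.

\bibitem[FNW78]{FNW78}
M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey.
\newblock An analysis of approximations for maximizing submodular set functions II.
\newblock {\em Math. Prog. Study}, 8:73--87, 1978.

\bibitem[HJPSZ24]{HJPSZ24}
D. Hathcock, B. Jin, K. Patton, S. Sarkar, and M. Zlatin.
\newblock The online submodular assignment problem.
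\newblock arXiv:2401.06981, 2024.

\bibitem[KPV13]{KPV13}
M. Kapralov, I. Post, and J. Vondr\'ak.
\newblock Online submodular welfare maximization: Greedy is optimal.
\newblock {\em Proc. of ACM-SIAM SODA}, 2013. arXiv:1204.1025.

\bibitem[KVV90]{KVV90}
R. Karp, U. Vazirani, and V. Vazirani.
\newblock An optimal algorithm for on-line bipartite matching.
\newblock {\em Proc. of ACM STOC}, 352--358, 1990.

\bibitem[Ko82]{Ko82}
K.-I. Ko.
\newblock Some observations on the probabilistic algorithms and NP-hard problems.
\newblock {\em Information Processing Letters}, 14(1):39--43, 1982.

\bibitem[LLN06]{LLN06}
B. Lehmann, D. Lehmann, and N. Nisan.
\newblock Combinatorial auctions with decreasing marginal utilities.
\newblock {\em Games and Economic Behavior}, 55:270--296, 2006.

\bibitem[PZ26]{PZ26}
D. Panigrahi and I. Zhang.
\newblock The competitive ratio of online budgeted allocation is strictly smaller than
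$1-1/e$.
\newblock arXiv:2610.41136, 2026.

\bibitem[UW26]{UW26}
R. Udwani and D. Wajc.
\newblock Work on online welfare maximization with coverage valuations, 2026. Cited as
described in \cite{ABHKM26,EH26}.

\bibitem[Von08]{V08}
J. Vondr\'ak.
\newblock Optimal approximation for the submodular welfare problem in the value oracle
model.
\newblock {\em Proc. of ACM STOC}, 67--74, 2008.

\end{thebibliography}
\end{document}
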